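\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{infone}{Theorem 1 (informal)}
\newtheorem*{inftwo}{Theorem 2 (informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Js}{J_\star}
\newcommand{\Jnl}{J_{\mathrm{nl}}}
\newcommand{\rnl}{r_{\mathrm{nl}}}
\newcommand{\F}{\mathrm{F}}

\title{A Short Proof that Discount Annealing Stabilizes Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perdomo, Umenberger and Simchowitz showed that policy gradients can stabilize an unknown control system if the discount factor is raised in stages. We give a short, self-contained proof of their theorem. It rests on one telescoping inequality: a matrix that solves the Lyapunov equation up to error $w$ determines the cost up to relative error about $w$. Three applications of this inequality replace the perturbation theory and the convergence theorem that the original proof imports. The nonlinear theorem becomes a corollary of the linear one, because an answer to a nonlinear query is also a valid noisy answer to the linear query. We also correct the published query count for the discount search.
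\end{abstract}

\section{Introduction}

Gradient methods for the linear quadratic regulator (LQR) must start from a controller of finite cost. For an unknown, unstable system, finding such a controller is itself the stabilization problem, and Fazel et al.~\cite{fazel} asked whether policy gradients can solve it too. Perdomo, Umenberger and Simchowitz~\cite{pus} answered with \emph{discount annealing}. One discounts the cost so heavily that the zero controller has finite cost, and then alternates between improving the controller and raising the discount factor.

The analysis of this algorithm is much longer than its description. For linear systems, \cite{pus} imports a Lyapunov perturbation bound from~\cite{psab} and the convergence analysis of~\cite{fazel}. For nonlinear systems, it differentiates a performance difference identity, develops finite-horizon lower bounds on the cost, and runs the induction over annealing rounds a second time. In this paper we prove both theorems directly, using only linear algebra and calculus.

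\subsection{Contributions}

We reprove Theorems 1 and 2 of~\cite{pus} under the same assumptions and in the same query model.

\begin{infone}
On a stabilizable linear system, discount annealing finds a stabilizing, near-optimal controller from polynomially many cost and gradient queries of inverse-polynomial accuracy.
\end{infone}

\begin{inftwo}
On a smooth nonlinear system with small initial states, every run of discount annealing is also a valid run on the linearization. Its output is exponentially stabilizing near the equilibrium.
\end{inftwo}

The proof is short because it never solves the Lyapunov equation of a perturbed system. We guess a solution from the value matrix $P$ of the current controller and bound the residual of the guess.
\begin{center}
\begin{tabular}{lll}
\toprule
Guess & Tested against & Conclusion\\
\midrule
$P$ & a larger discount factor $\gamma$ & the reciprocal cost is $1$-Lipschitz in $\log\gamma$\\
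$P$ & any other controller & gradient dominance\\
$P$ plus one correction & a nearby controller & finite cost, gradient formula, smoothness\\
$P$ & the nonlinear dynamics & local stability, two-sided cost bounds\\
\bottomrule
\end{tabular}
\end{center}

Two points in the printed statements need repair. First, the condition that defines the next discount factor can be infeasible in the last round, so the search must be allowed to return the right endpoint of its interval. Second, the printed query counts for searching $[0,1]$ are false, since they omit a dependence on the current discount factor (Proposition~\ref{prop:counter}). We prove corrected counts for that search. We also prove the printed counts for a search that at most doubles the discount factor. All the other guarantees hold for both searches, with the printed bounds or better ones.

\subsection{Related work}

\textbf{Discount methods.} Lamperski~\cite{lamperski} combined policy iteration with an increasing damping factor before~\cite{pus}. The closest later work is by Zhao, Fu and You~\cite{zfy}, who replace the search by an explicit update based on a Lyapunov stability margin; see also~\cite{toso} and \cite[Lemma 6]{zhang}. The idea behind Lemma~\ref{lem:discount} is theirs, and so is the observation that the number of rounds can be linear in the cost. Our Lipschitz formulation also controls the new cost and the width of the search window, so it applies to the original algorithm. Extensions to domain randomization~\cite{fujinami,nguyen} retain the quartic round bound of~\cite{pus}.

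\textbf{Policy gradients for LQR.} The gradient formula, and the completion of the square that gives gradient dominance, are from~\cite{fazel}. The passage from there to linear convergence is Polyak's argument~\cite{polyak}. The laborious step is to show that a gradient step stays stabilizing and obeys a quadratic bound. The proofs we know either establish a stability radius and then perturb the covariance and value matrices (\cite{fazel}, \cite[Lemma 3]{zhang}), or combine coercivity with a Hessian bound~\cite{bu}. Here this step is one residual computation, Eq.~\eqref{eq:cancel}. The correction term we use is, to first order, the derivative of $P$ that appears in the Hessian calculations.

\textbf{Relaxed dynamic programming.} The telescoping inequality is classical. It is the basic estimate of relaxed dynamic programming~\cite{lincoln,grune}, which has recently been applied to model mismatch in predictive control~\cite{moldenhauer}. Our contribution is to derive the analysis of discount annealing from it.

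\subsection{Background on stability}

We consider dynamics $x_{j+1}=G(x_j,u_j)$ with $x_j\in\R^d$ and $G(0,0)=0$, under feedback $u_j=Kx_j$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ for the Frobenius norm.

\begin{definition}
We call $K$ \emph{$(m,\alpha)$-exponentially stable} if every closed-loop trajectory obeys $\|x_j\|\le me^{-\alpha j}\|x_0\|$. We add \emph{on radius $r$} if this is required only when $\|x_0\|\le r$.
\end{definition}

\section{Stabilizing Linear Systems}

Let $G(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and put $b=1+\|B\|$. Discount annealing uses identity cost matrices, so the stage cost is $\|x\|^2+\|u\|^2$.

\begin{definition}[LQR Objective]
For $\gamma\in(0,1]$, let $L=\sqrt\gamma(A+BK)$ and
\[
J(K\mid\gamma)=\mathbb E\sum_{j\ge0}\big(\|L^jx_0\|^2+\|KL^jx_0\|^2\big)\in[d,\infty],
\]
where $x_0$ is uniform on the sphere of radius $\sqrt d$. Let $\Js=\min_KJ(K\mid1)$, which is $\tr[P_\star]$ in~\cite{pus}.
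\end{definition}

The cost is nondecreasing in $\gamma$. If $J(K\mid\gamma)\le N<\infty$, then the series $P=\sum_j(L^j)^\top(I+K^\top K)L^j$ and $\Sigma=\sum_jL^j(L^j)^\top$ converge, $\tr P=J(K\mid\gamma)$, and
\begin{equation}\label{eq:lyap}
P=I+K^\top K+L^\top PL,\qquad I\preceq P\preceq NI,\qquad \Sigma\succeq I,\qquad \tr\Sigma\le N.
\end{equation}
Hence $1+\|K\|^2$, $\|L\|^2$ and $\|PL\|$ are at most $N$. Iterating $L^\top PL\preceq P-I\preceq(1-1/N)P$ gives
\begin{equation}\label{eq:decay}
\|L^j\|\le\sqrt N\,\big(1-\tfrac1{2N}\big)^j.
\end{equation}
Define the \emph{residual} of a symmetric matrix $X$ by $\Res_{K,\gamma}(X)=I+K^\top K+L^\top XL-X$. The next lemma makes no stability assumption.

\begin{lemma}[Telescoping]\label{lem:tel}
Let $X\succeq0$, $V(x)=x^\top Xx$ and $w\ge0$. Given vectors $x_j$ and numbers $c_j\ge\|x_j\|^2$, put $e_j=c_j+V(x_{j+1})-V(x_j)$.
\begin{enumerate}[a)]
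\item If $w<1$ and $e_j\le wc_j$ for all $j$, then $\sum_jc_j\le V(x_0)/(1-w)$.
\item If $e_j\ge-wc_j$ for all $j$, then $\sum_jc_j\ge V(x_0)/(1+w)$.
\end{enumerate}
In particular, $\Res_{K,\gamma}(X)\preceq wI$ with $w<1$ implies $J(K\mid\gamma)\le\tr X/(1-w)$, and $\Res_{K,\gamma}(X)\succeq-wI$ implies $J(K\mid\gamma)\ge\tr X/(1+w)$.
\end{lemma}

\begin{proof}
We have $\sum_{j<n}(c_j-e_j)=V(x_0)-V(x_n)$. For a), drop $V(x_n)\ge0$. For b), either $\sum_jc_j=\infty$ or $V(x_n)\to0$. For the last claim, take $x_j=L^jx_0$ with its stage costs, so that $e_j=x_j^\top\Res_{K,\gamma}(X)x_j$, and average over $x_0$.
\end{proof}

The next two lemmas describe how the cost depends on $\gamma$ and on $K$. We use the convention $1/\infty=0$.

\begin{lemma}[Changing the Discount]\label{lem:discount}
For every $K$ and $0<\gamma\le\gamma'\le1$,
\[
0\le\frac1{J(K\mid\gamma)}-\frac1{J(K\mid\gamma')}\le\log\frac{\gamma'}\gamma .
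\]
\end{lemma}

\begin{proof}
The left inequality is monotonicity. Let $J=J(K\mid\gamma)$ and $\theta=\gamma'/\gamma-1$. We first bound the difference by $\theta$, which is trivial if $1/J\le\theta$. Otherwise $\theta J<1$ and $\Res_{K,\gamma'}(P)=\theta L^\top PL\preceq\theta JI$, so Lemma~\ref{lem:tel} gives $1/J(K\mid\gamma')\ge1/J-\theta$. Now split $[\gamma,\gamma']$ into $n$ intervals of equal ratio. The bounds add up to $n((\gamma'/\gamma)^{1/n}-1)$, which tends to $\log(\gamma'/\gamma)$.
\end{proof}

\begin{lemma}[Changing the Controller]\label{lem:gain}
Fix $\gamma$ and write $J(\cdot)=J(\cdot\mid\gamma)$. Suppose $J(K)\le M<\infty$, and let $\lambda=40b^2M^4$. Then $g=\nabla J(K)$ exists, $\|g\|_\F\le2bM^2$, and
\begin{enumerate}[a)]
\item $J(K)-\inf J\le M\|g\|_\F^2/4$;
\item $|J(K+\Delta)-J(K)-\langle g,\Delta\rangle|\le\lambda\|\Delta\|_\F^2$ whenever $\lambda\|\Delta\|_\F^2\le1$.
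\end{enumerate}
\end{lemma}

The proof consists of two more applications of Lemma~\ref{lem:tel} and is in Appendix~\ref{app:gain}. We now recall the query model and the algorithm.

\begin{definition}[Queries]
An $\varepsilon$-\texttt{Grad} query returns the gradient of the objective in $K$, with Frobenius error at most $\varepsilon$. An $\varepsilon$-\texttt{Eval} query with cap $C$ returns the minimum of the objective and $C$, with error at most $\varepsilon$. The errors may be adversarial.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\begin{center}\underline{Discount Annealing \cite{pus}}\end{center}
Take $K_0=0$ and $\gamma_0\in(0,1]$ with $J(0\mid\gamma_0)<\infty$, that is, with $\sqrt{\gamma_0}A$ stable. For $t=0,1,\dots$:
\begin{enumerate}
\item Starting at $K_t$, iterate $K\leftarrow K-\eta\tilde g$, where $\tilde g$ is a gradient query at $(K,\gamma_t)$, to obtain $K_{t+1}$ with
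\begin{equation}\label{eq:opt}
J(K_{t+1}\mid\gamma_t)\le\inf_KJ(K\mid\gamma_t)+d.
\end{equation}
\item If $\gamma_t=1$, return $\widehat K=K_{t+1}$.
\item Search an interval $\mathcal I_t$ for $\gamma_{t+1}\ge\gamma_t$ with
\begin{equation}\label{eq:window}
2.5\,J(K_{t+1}\mid\gamma_t)\le J(K_{t+1}\mid\gamma_{t+1})\le8\,J(K_{t+1}\mid\gamma_t).
\end{equation}
The left inequality is waived if $\gamma_{t+1}$ is the right endpoint of $\mathcal I_t$.
\end{enumerate}
\end{minipage}}
\end{center}

By monotonicity, the waiver matters only when no point of $\mathcal I_t$ satisfies~\eqref{eq:window}. We treat two intervals together, each of length at most $\ell_t\gamma_t$:
\begin{itemize}
\item the \emph{full} interval $\mathcal I_t=[0,1]$ used in~\cite{pus}, with $\ell_t=1/\gamma_t$;
\item the \emph{doubling} interval $\mathcal I_t=[\gamma_t,\min\{1,2\gamma_t\}]$, with $\ell_t=1$.
\end{itemize}
The search bounds printed in~\cite{pus} are $\lceil4\log\Js\rceil+10$ queries for binary search and $O(\Js^4\log(1/\delta))$ for random search with failure probability $\delta$. Neither holds on the full interval, as we show in Appendix~\ref{app:counter}.

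\begin{proposition}[Dependence on the Discount Is Necessary]\label{prop:counter}
For each $\gamma_0\in(0,1/32)$ there is a scalar system with $\Js\le5$ and $J(0\mid\gamma_0)=2$ on which the following holds in round $0$. Bisection of $[0,1]$ needs more than $\log_2(1/\gamma_0)-5$ queries, and a uniform sample from $[0,1]$ satisfies~\eqref{eq:window} with probability at most $32\gamma_0$.
\end{proposition}

\begin{theorem}[Linear Systems]\label{thm:lin}
Let $M=\max\{16\Js,J(0\mid\gamma_0)\}$. With either interval, and with the parameters in c) and d), discount annealing has the following properties.
\begin{enumerate}[a)]
\item Its output satisfies $J(\widehat K\mid1)\le\Js+d$ and is $(\sqrt{2\Js},(4\Js)^{-1})$-exponentially stable.
\item It halts in a round $t\le\lceil4\Js\log(1/\gamma_0)\rceil$.
\item With $\eta=1/(80b^2M^4)$ and $\varepsilon\le M^{-1/2}$, Step 1 achieves~\eqref{eq:opt} after $\lceil40b^2M^5\log(2M)\rceil$ queries to $\varepsilon$-\texttt{Grad}.
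\item With $\varepsilon\le0.1d$, binary search completes Step 3 within $\log_2(\ell_t\Js)+7$ queries to $\varepsilon$-\texttt{Eval}. Random search completes it within $2+\lceil16\ell_t\Js\log(1/\delta)\rceil$ queries with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Part b) implies the printed claim that the algorithm halts once $t>64\Js^4\log(1/\gamma_0)$. For $\ell_t=1$, part d) implies the printed search bounds. Any upper bounds on $M$ and $b$ may be used in their place.

\begin{proof}
We show by induction that $J(K_t\mid\gamma_t)\le M$. This holds for $t=0$. Appendix~\ref{app:round} shows that it implies c) and d) in round $t$. Then~\eqref{eq:opt} gives
\begin{equation}\label{eq:two}
J(K_{t+1}\mid\gamma_t)\le\Js+d\le2\Js,
\end{equation}
and~\eqref{eq:window} gives $J(K_{t+1}\mid\gamma_{t+1})\le16\Js\le M$, which closes the induction.

Part a) follows from~\eqref{eq:two} and~\eqref{eq:decay} with $N=2\Js$. For b), suppose $\gamma_{t+1}<1$. Either $\gamma_{t+1}=2\gamma_t$, or the left inequality of~\eqref{eq:window} holds and Lemma~\ref{lem:discount} gives
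\[
\log\frac{\gamma_{t+1}}{\gamma_t}\ge\frac{1-1/2.5}{2\Js}.
\]
In both cases $\log\gamma$ grows by at least $1/(4\Js)$. So $\gamma_t<1$ forces $t<4\Js\log(1/\gamma_0)$.
\end{proof}

\section{Stabilizing Nonlinear Systems}

Now let $G$ be nonlinear, and suppose that its Jacobian $(A,B)$ at the origin is stabilizable. The symbols $J,\Js,M,P,L,b$ refer to this linearization. The objective and the smoothness assumption are those of~\cite{pus}.

\begin{definition}[Nonlinear Objective]
Let $\Jnl(K\mid\gamma,x_0)=\sum_{j\ge0}(\|x_j\|^2+\|Kx_j\|^2)$ along the damped trajectory $x_{j+1}=\sqrt\gamma\,G(x_j,Kx_j)$. For $r>0$, let $\Jnl(K\mid\gamma,r)=(d/r^2)\,\mathbb E\,\Jnl(K\mid\gamma,x_0)$, with $x_0$ uniform on the sphere of radius $r$.
\end{definition}

\begin{assumption}[Local Smoothness]\label{ass}
$G$ is $C^1$, and for some $\beta\ge1$ and $\rnl\in(0,1]$ we have $\|\nabla G(x,u)-\nabla G(0,0)\|\le\beta(\|x\|+\|u\|)$ whenever $\|x\|+\|u\|\le\rnl$.
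\end{assumption}

The algorithm now queries $\Jnl(\cdot\mid\cdot,r)$. As in~\cite{pus}, condition~\eqref{eq:opt} still refers to $J$, while~\eqref{eq:window} refers to $\Jnl$. Applying Lemma~\ref{lem:tel} along nonlinear trajectories gives the following.

\begin{lemma}\label{lem:nl}
Suppose $J(K\mid\gamma)\le N<\infty$ and $0<w\le1/2$. Let $V(x)=x^\top Px$ and $r_w=w\rnl/(2\beta N)$.
\begin{enumerate}[a)]
\item If $\|x_0\|\le r_w$, then $\|x_j\|^2\le Ne^{-j/(2N)}\|x_0\|^2$ and $\Jnl(K\mid\gamma,x_0)\le V(x_0)/(1-w)$.
\item If $\|x_0\|\le r_w/\sqrt N$, then $\Jnl(K\mid\gamma',x_0)\ge V(x_0)/(1+w)$ for every $\gamma'\in[\gamma,1]$.
\end{enumerate}
\end{lemma}

Part b) holds even when the linear cost at $\gamma'$ is infinite. This removes the need for a finite-horizon analysis, and lets us compare the capped costs at every discount factor.

\begin{proposition}[Nonlinear Queries Are Linear Queries]\label{prop:oracle}
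Let $r\le r_\star:=\rnl/(400\beta b^2(2M)^7)$, and suppose $J(K\mid\gamma)\le M$. Then:
\begin{enumerate}[a)]
\item $|\min\{\Jnl(K\mid\gamma',r),C\}-\min\{J(K\mid\gamma'),C\}|\le0.02$ for all $\gamma'\in(0,1]$ and $C\le2M$;
\item $\|\nabla_K\Jnl(K\mid\gamma,r)-\nabla_KJ(K\mid\gamma)\|_\F\le\frac12M^{-1/2}$.
\end{enumerate}
\end{proposition}

Both statements are proved in Appendix~\ref{app:nl}.

\begin{theorem}[Nonlinear Systems]\label{thm:nl}
Under Assumption~\ref{ass}, run discount annealing on $\Jnl(\cdot\mid\cdot,r)$ with $r\le r_\star$, gradient tolerance at most $\frac12M^{-1/2}$, and cost tolerance at most $0.01d$. Then the round and query bounds of Theorem~\ref{thm:lin} b)--d) hold. The output is $(\sqrt{2\Js},(8\Js)^{-1})$-exponentially stable for $G$ on radius $\rnl/(8\beta\Js)$.
\end{theorem}

The radius in~\cite{pus} is smaller by a factor of $\Js$. That paper uses random search because $\Jnl$ need not be monotone in $\gamma$; the theorem shows that binary search works as well.

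\begin{proof}
A run on the linear system queries gradients only where $J(K\mid\gamma)\le M$. It queries costs only for controllers satisfying~\eqref{eq:two}, and with caps at most $2M$ (Appendix~\ref{app:round}). By Proposition~\ref{prop:oracle}, the nonlinear answer to any such query is a linear answer with gradient error at most $M^{-1/2}$, or cost error at most $0.01d+0.02\le0.1d$. By induction on the queries, the nonlinear run is a valid linear run, and Theorem~\ref{thm:lin} applies.

Condition~\eqref{eq:window} also holds for $\Jnl$. Indeed, its derivation in~\eqref{eq:tests} needs only that the queried objective at $(K_{t+1},\gamma_t)$ lie in $[d,M]$, and here it lies in $[d,2\Js+0.02]$. For stability, apply Lemma~\ref{lem:nl} a) to $\widehat K$ with $\gamma=1$, $N=2\Js$ and $w=1/2$.
\end{proof}

\section{Discussion}

Discount annealing changes the discount factor and the controller by small amounts, and its nonlinear version changes the dynamics by a small amount. In each case the current value matrix still nearly solves the Lyapunov equation, and this controls the new cost.

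Like the formal theorems of~\cite{pus}, ours count queries. Implementing the queries from sampled rollouts is a separate question, treated in~\cite{fazel} and \cite[Appendix C]{pus}, which we have not revisited. We have not optimized the powers of $M$.

\begin{thebibliography}{99}
\bibitem{bu} J. Bu, A. Mesbahi, M. Fazel and M. Mesbahi. LQR through the lens of first order methods: discrete-time case. arXiv:1907.08921, 2019.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{fujinami} T. Fujinami, B. D. Lee, N. Matni and G. J. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.
\bibitem{grune} L. Gr\"une and A. Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automatic Control}, 2008.
\bibitem{lamperski} A. Lamperski. Computing stabilizing linear controllers via policy iteration. \emph{IEEE CDC}, 2020.
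\bibitem{lincoln} B. Lincoln and A. Rantzer. Relaxing dynamic programming. \emph{IEEE Trans. Automatic Control}, 2006.
\bibitem{moldenhauer} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c and M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.
\bibitem{nguyen} A. Nguyen-Le and N. Matni. On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis. arXiv:2603.14197, 2026.
\bibitem{psab} J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. \emph{COLT}, 2021.
\bibitem{pus} J. C. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. \emph{NeurIPS}, 2021. arXiv:2110.06418.
\bibitem{polyak} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. and Math. Physics}, 1963.
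\bibitem{toso} L. F. Toso, L. Ye and J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348, 2025.
\bibitem{zhang} A. Zhang, M. Chi, X. Wang and L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
\bibitem{zfy} F. Zhao, X. Fu and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. \emph{IEEE Trans. Automatic Control}, pages 1455--1466, 2025.
\end{thebibliography}

\appendix

\section{Remaining Proofs for Linear Systems}

\subsection{One round of annealing: Proof of Theorem~\ref{thm:lin} c) and d)}\label{app:round}

Assume $J(K_t\mid\gamma_t)\le M$.

\paragraph{Proof of c).} Note that $\eta=1/(2\lambda)$. Consider an iterate of cost at most $M$, and let $h$ and $h'$ be the optimality gaps before and after the step. Since $\|\tilde g\|_\F\le2bM^2+1\le\sqrt\lambda$, Lemma~\ref{lem:gain} applies with $\Delta=-\eta\tilde g$ and gives
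\[
h'\le h-\eta\langle g,\tilde g\rangle+\frac\eta2\|\tilde g\|_\F^2
=h+\frac\eta2\big(\|\tilde g-g\|_\F^2-\|g\|_\F^2\big)
\le h+\frac\eta{2M}(1-4h).
\]
Equivalently, $h'-\frac14\le(1-\frac1{\lambda M})(h-\frac14)$. In particular $h'\le\max\{h,\frac14\}$, so the cost stays at most $M$. After $\lceil\lambda M\log(2M)\rceil$ steps the gap is at most $\frac14+\frac12\le d$. \qed

\paragraph{Proof of d).} Let $\varphi(\gamma)=J(K_{t+1}\mid\gamma)$ and $\varphi_0=\varphi(\gamma_t)$, so that $d\le\varphi_0\le2\Js$ by~\eqref{eq:two}. We fix the search thresholds as follows. Query $\gamma_t$ with cap $M$ and call the answer $v$. Use cap $8v$ from then on, and call an answer \emph{low} if it is below $3v$ and \emph{high} if it is above $7v$. Query the right endpoint of $\mathcal I_t$, and return it unless it is high. Otherwise bisect $\mathcal I_t$, or sample from it uniformly, and return the first point that is neither low nor high.

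All errors are at most $0.1\varphi_0$. Hence $0.9\varphi_0\le v\le1.1\varphi_0$, so $7v+0.1\varphi_0<8v\le2M$, and
\begin{equation}\label{eq:tests}
\begin{aligned}
\text{not low}&\implies\varphi\ge2.6\varphi_0,&\qquad\text{low}&\implies\varphi<3.4\varphi_0,\\
\text{not high}&\implies\varphi\le7.8\varphi_0,&\qquad\text{high}&\implies\varphi>6.2\varphi_0.
\end{aligned}
\end{equation}
The left column shows that the returned point meets the requirements of Step 3.

Suppose the right endpoint is high. By Lemma~\ref{lem:discount}, $1/\varphi$ is continuous, so $\mathcal I_t$ contains points $\gamma^+>\gamma^->\gamma_t$ with $\varphi(\gamma^-)=3.4\varphi_0$ and $\varphi(\gamma^+)=6.2\varphi_0$. By the same lemma,
\[
\gamma^+-\gamma^-\ge\gamma_t\log\frac{\gamma^+}{\gamma^-}\ge\frac{\gamma_t}{\varphi_0}\Big(\frac1{3.4}-\frac1{6.2}\Big)\ge\frac{\gamma_t}{16\Js}\ge\frac{|\mathcal I_t|}{16\ell_t\Js}.
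\]
Low points lie to the left of $[\gamma^-,\gamma^+]$ and high points lie to its right. So bisection never discards this interval, and it rejects at most $\log_2(16\ell_t\Js)$ midpoints before accepting one. A uniform sample lands in the interval with probability at least $1/(16\ell_t\Js)$. Adding the two initial queries gives both counts. \qed

\subsection{Gradient dominance and smoothness: Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Define $E=K+\sqrt\gamma B^\top PL$, $H=I+\gamma B^\top PB$ and $g=2E\Sigma$. Part b) will show that $g$ is the gradient. By~\eqref{eq:lyap},
\[
\|E\|\le bM,\qquad I\preceq H\preceq b^2MI,\qquad 2\|E\|\le\|g\|_\F\le2bM^2.
\]
The controller $K+\Delta$ has closed loop $L'=L+\sqrt\gamma B\Delta$, and expanding gives
\[
W:=\Res_{K+\Delta,\gamma}(P)=\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta.
\]

\paragraph{Proof of a).} For every $\Delta$ we have $W\succeq(\Delta+E)^\top(\Delta+E)-E^\top E\succeq-\|E\|^2I$. Lemma~\ref{lem:tel} gives
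\[
J(K+\Delta)\ge\frac{J(K)}{1+\|E\|^2}\ge J(K)-M\|E\|^2\ge J(K)-\frac M4\|g\|_\F^2.
\]

\paragraph{Proof of b).} Let $s=\|\Delta\|_\F\le1/(6bM^2)$, so that $\|W\|\le3bMs\le\frac12$. Improve the guess $P$ to $X=P+Y$, where $Y=\sum_j(L^j)^\top WL^j$. Since $\pm Y\preceq\|W\|P$, we have $0\preceq X\preceq2P$ and $\|Y\|\le3bM^2s$. Because $Y=W+L^\top YL$, the first-order part of the residual cancels:
\begin{equation}\label{eq:cancel}
\Res_{K+\Delta,\gamma}(X)=W+L'^\top YL'-Y=L'^\top YL'-L^\top YL.
\end{equation}
This matrix has norm at most $\|Y\|(2\sqrt M\,bs+b^2s^2)\le9b^2M^3s^2=:w$, and $w\le\frac12$. Lemma~\ref{lem:tel} shows that $J(K+\Delta)$ is finite and that
\[
|J(K+\Delta)-\tr X|\le2w\tr X\le36b^2M^4s^2.
\]
Finally, $\tr X=J(K)+\tr(\Sigma W)=J(K)+\langle g,\Delta\rangle+\tr(\Sigma\Delta^\top H\Delta)$, and the last term lies in $[0,b^2M^2s^2]$. \qed

\subsection{A lower bound for the full interval: Proof of Proposition~\ref{prop:counter}}\label{app:counter}

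Take $B=(8\gamma_0)^{-1/2}$ and $A=2B$. Then $J(0\mid\gamma_0)=2$ and $\Js\le J(-2\mid1)=5$. By~\eqref{eq:opt}, $1+K_1^2\le J(K_1\mid\gamma_0)\le3$, so $|A+BK_1|>B/2$. Hence $J(K_1\mid\gamma)$ is finite only if $\gamma<4/B^2=32\gamma_0$. This proves the claim about sampling. The $n$th midpoint in a bisection of $[0,1]$ is at least $2^{-n}$, which proves the other claim. \qed

A linear system satisfies Assumption~\ref{ass}, so the example applies to the nonlinear theorem too.

\section{Remaining Proofs for Nonlinear Systems}\label{app:nl}

Write $z=(x,u)$ and $f(z)=G(z)-Ax-Bu$. Assumption~\ref{ass} and integration along $[0,z]$ give
\begin{equation}\label{eq:taylor}
\|\nabla f(z)\|\le\sqrt2\,\beta\|z\|,\qquad\|f(z)\|\le\beta\|z\|^2/\sqrt2\qquad\text{if }\|z\|^2\le\rnl^2/2.
\end{equation}

\subsection{The nonlinear residual: Proof of Lemma~\ref{lem:nl}}

Let $\Omega=\{x:V(x)\le Nr_w^2\}$. For $x\in\Omega$, put $z=(x,Kx)$ and $c=\|z\|^2$. By~\eqref{eq:lyap}, $c+V(Lx)=V(x)$. In particular $c\le V(x)\le\rnl^2/2$, so~\eqref{eq:taylor} applies. Since $\beta\sqrt{NV(x)}\le w/2$,
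\begin{equation}\label{eq:nlres}
\begin{aligned}
|c+\gamma V(G(z))-V(x)|&=|V(Lx+\sqrt\gamma f(z))-V(Lx)|\\
&\le2\sqrt{NV(x)}\,\|f(z)\|+N\|f(z)\|^2\le\Big(\frac w{\sqrt2}+\frac{w^2}8\Big)c\le wc.
\end{aligned}
\end{equation}

\paragraph{Proof of a).} We have $x_0\in\Omega$. If $x_j\in\Omega$, then~\eqref{eq:nlres} gives $V(x_{j+1})\le V(x_j)-\frac12\|x_j\|^2\le(1-\frac1{2N})V(x_j)$. So the trajectory stays in $\Omega$ and decays as claimed, and Lemma~\ref{lem:tel} a) bounds its cost.

\paragraph{Proof of b).} Consider the trajectory with damping $\gamma'$. If it leaves $\Omega$, then some $\|x_j\|^2>r_w^2\ge V(x_0)$, and that stage alone costs enough. Otherwise~\eqref{eq:nlres} holds at every $x_j$. Replacing $\gamma$ by $\gamma'$ can only increase $c+\gamma V(G(z))-V(x)$, so Lemma~\ref{lem:tel} b) applies. \qed

\subsection{Comparing the queries: Proof of Proposition~\ref{prop:oracle}}

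Let $N=2M$ and $w=1/(100N)$, so that $r\le r_w/\sqrt N$.

\paragraph{Proof of a).} If $J(K\mid\gamma')\le N$, apply both parts of Lemma~\ref{lem:nl} at $\gamma'$ and average over $x_0$. The two costs differ by at most $2wN=0.02$. Otherwise, Lemma~\ref{lem:discount} provides $\gamma''\in(\gamma,\gamma')$ with $J(K\mid\gamma'')=N$. Lemma~\ref{lem:nl} b) at $\gamma''$ gives $\Jnl(K\mid\gamma',r)\ge N/(1+w)\ge N-0.01$, so both capped costs lie in $[C-0.01,C]$.

\paragraph{Proof of b).} By Lemma~\ref{lem:gain}, $J(\cdot\mid\gamma)\le N$ on a neighborhood of $K$. The estimates below hold throughout this neighborhood. Fix a finite horizon, and let $\|\cdot\|_2$ be the $\ell^2$ norm of a sequence over that horizon.

We first bound the response of the linear loop to disturbances $p$ and $q$. Suppose that $\xi_0=0$, $\xi_{j+1}=\sqrt\gamma(A\xi_j+B\nu_j+p_j)$ and $\nu_j=K\xi_j+q_j$. Then $\xi$ is a delayed convolution of $(L^j)$ with $\sqrt\gamma(p+Bq)$, and $\sum_j\|L^j\|\le2N^{3/2}$ by~\eqref{eq:decay}. Using $1+\|K\|^2\le N$, we get
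\begin{equation}\label{eq:gain}
\|(\xi,\nu)\|_2\le\sqrt N\|\xi\|_2+\|q\|_2\le\kappa(\|p\|_2+\|q\|_2),\qquad\kappa=2bN^2.
\end{equation}

Fix $x_0$ with $\|x_0\|=r$. Let $z=(x,u)$ and $\bar z=(\bar x,\bar u)$ be the nonlinear and linear trajectories from $x_0$. Let $z'$ and $\bar z'$ be their derivatives with respect to $K$ in a direction $\Delta$ with $\|\Delta\|_\F=1$. Put $\sigma=\sqrt{2N}\,r$, and note that $\sigma^2\le\rnl^2/2$ and $4\kappa\beta\sigma\le1$. By Lemma~\ref{lem:nl} a) and~\eqref{eq:lyap}, both $\|z\|_2$ and $\|\bar z\|_2$ are at most $\sigma$. So~\eqref{eq:taylor} gives $\|f(z)\|_2\le\beta\sigma^2$ and $\|\nabla f(z_j)\|\le2\beta\sigma$. Now apply~\eqref{eq:gain} three times:
\[
\begin{array}{llll}
(\xi,\nu)&p&q&\text{conclusion}\\\hline
z-\bar z&f(z)&0&\|z-\bar z\|_2\le\kappa\beta\sigma^2\\
z'&\nabla f(z)z'&\Delta x&\|z'\|_2\le\frac12\|z'\|_2+\kappa\sigma,\ \text{so }\|z'\|_2\le2\kappa\sigma\\
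z'-\bar z'\quad&\nabla f(z)z'\quad&\Delta(x-\bar x)\quad&\|z'-\bar z'\|_2\le5\kappa^2\beta\sigma^2.
\end{array}
\]
The truncated costs are $\|z\|_2^2$ and $\|\bar z\|_2^2$. Their derivatives therefore differ by
\[
2|\langle z,z'\rangle-\langle\bar z,\bar z'\rangle|\le2\|z-\bar z\|_2\|z'\|_2+2\|\bar z\|_2\|z'-\bar z'\|_2\le14\kappa^2\beta\sigma^3.
\]

These bounds do not depend on the horizon. Moreover $|\langle z_j,z_j'\rangle|\le2\kappa\sigma\|z_j\|$ decays geometrically by Lemma~\ref{lem:nl} a), uniformly in $x_0$ and near $K$. The same holds for $\bar z$, which is the case $f=0$. We may therefore differentiate the infinite sums term by term and under the expectation. Multiplying by $d/r^2\le N/r^2$ bounds the difference of the gradients by
\[
14\kappa^2\beta\sigma^3N/r^2\le160\,b^2N^{13/2}\beta r\le0.4\,N^{-1/2}\le\tfrac12M^{-1/2}.
\]
This completes the proof. \qed

\end{document}
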